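# Compressing the soft margin linear program with non-deterministic ZDDs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a sample of $m$ instances is stored as a non-deterministic ZDD (NZDD) with $|E|$ edges, the hard margin problem can be written as a linear program of size $O(|E|)$. The soft margin problem has a private slack variable for every instance and has resisted such a reduction. We determine how far it can be compressed. It has an exact formulation of size $O((\sqrt{|E|m}+|E|)\log m)$, and at every compression rate this is optimal up to a factor $m^{\eta}$, for any $\eta>0$. If the capping parameter may change by a factor $1+\varepsilon$, then size $|E|/\varepsilon$ suffices up to logarithmic factors, and a polynomial dependence on $1/\varepsilon$ is unavoidable. The constructions are deterministic and also apply to the 2-norm support vector machine. The lower bounds are unconditional.

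*Keywords:* data compression, soft margin, linear programming, extended formulation, nonnegative rank, ZDD

## 1. Introduction

Learning over compressed data aims to make the cost of training depend on the compressed size of the sample. Fujita, Hatano and Takimoto [1] introduced the NZDD for this purpose and showed that hard margin boosting can be simulated on it. They took this as a sign that linear programs themselves can be handled in compressed form. They left open the 1-norm soft margin problem and the 2-norm support vector machine (SVM).

Kurokawa et al. [2] confirmed the expectation for hard constraints: the $m$ constraints can be replaced by about $|E|$ equivalent ones, to which any solver can be applied. They observed that the slack variables of the soft margin problem defeat this method, and turned to a modified problem with one slack variable per edge. The modification can be far from the original (Section 3.1). Angulo [3] gave a formulation of size $O(\kappa^2n)$ for the special sample $\{0,1\}^n$, which is small only when the capping parameter $\kappa$ is small. Approximate counting [4, 5] can estimate the loss of one given hyperplane, and such estimates have been used in gradient methods for SVMs over joins [6]. These procedures round in a way that depends on the hyperplane, so they do not yield a linear program.

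In this paper, we determine the size of the original soft margin program over an NZDD. Up to lower-order factors, it is the geometric mean $\sqrt{|E|m}$ of the compressed and uncompressed sizes. Theorem 1 gives a formulation of this size. Theorem 3 shows that no linear formulation does substantially better, however it is constructed.

A small error changes the answer completely. Theorem 2 gives one linear system, of size nearly linear in $|E|/\varepsilon$, that approximates the soft margin for all capping parameters at once. It also approximates every nonnegative, nonincreasing convex loss within a factor $1+\varepsilon$. Its size is polynomial even when $m$ is exponential in $|E|$.

Both constructions use Goemans' linear description of sorting networks [7]. The first combines it with meet-in-the-middle [8], and the second with a convex version of quantile summaries [9, 10]. The lower bound uses Yannakakis' factorization argument [11] and the strategy of testing large rectangles against a signed density [12, 13, 14]. Lower bounds $2^{\Omega(\sqrt r)}$ and $2^{\Omega(r)}$ are known for knapsack polytopes with $r$ items [15, 16], and nonnegative rank is known to be nearly full for some matrices of small rank [17]. To reach the exact exponent $1/2$, we need such a matrix that also embeds efficiently in a small NZDD. We obtain one from a linear code and its dual.

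## 2. Problem statement and extended formulations

We first recall the soft margin problem, and then say what it means to compress it.

### 2.1. Soft margin maximization

Let $S=\{(x_1,y_1),\dots,(x_m,y_m)\}$ be a sample with $y_i\in\{-1,1\}$ and $m\ge2$. Let $H=\{h_1,\dots,h_n\}$ be a set of $\{0,1\}$-valued base hypotheses. For $\alpha\in\mathbb R^n$ and $\rho\in\mathbb R$, the *margins* and the *total slack* are

$$\mu_i(\alpha)=y_i\sum_{j=1}^n\alpha_jh_j(x_i),\qquad F(\alpha,\rho)=\sum_{i=1}^m(\rho-\mu_i(\alpha))_+ ,$$

where $a_+=\max\{a,0\}$. The *soft margin* with capping parameter $\kappa\in(0,m]$ is

$$\rho_\kappa(\alpha)=\max_{\rho}\Big\{\rho-\frac1\kappa F(\alpha,\rho)\Big\}.\tag{1}$$

The 1-norm soft margin problem [18] maximizes (1) over $\|\alpha\|_1\le1$ or over the simplex. The 2-norm SVM minimizes $\frac12\|\alpha\|_2^2+cF(\alpha,1)$ for a given $c>0$. A bias is represented by a constant hypothesis.

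If $\mu_{(1)}\le\dots\le\mu_{(m)}$ are the sorted margins, then $\kappa\rho_\kappa=\int_0^\kappa\mu_{(\lceil s\rceil)}\,ds$. For integer $\kappa$, the soft margin is thus the mean of the $\kappa$ smallest margins. Since $|\mu_i|\le\|\alpha\|_1$, the same formula gives

$$0\le\rho_\kappa(\alpha)-\rho_{\kappa/(1+\varepsilon)}(\alpha)\le2\varepsilon\|\alpha\|_1.\tag{2}$$

### 2.2. Extended formulations

A *formulation* is a system of linear equations and inequalities in $\alpha$ and auxiliary variables, together with an affine objective. Let $\mathrm{val}(\alpha)$ be the maximum of the objective over the auxiliary variables. The formulation has *precision* $\varepsilon$ for $\rho_\kappa$ if

$$|\mathrm{val}(\alpha)-\rho_\kappa(\alpha)|\le\varepsilon\quad\text{whenever }\|\alpha\|_1\le1,$$

and it is *exact* if $\varepsilon=0$. As in [2], correctness is required for all such $\alpha$. This lets the user add regularizers, side constraints or integer variables, and it excludes programs that merely record the optimum.

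In upper bounds, *size* counts constraints and auxiliary variables. Our lower bounds count inequalities only and allow arbitrary real coefficients.

### 2.3. Sorting with linear constraints

We use the construction of Goemans [7] in the following form.

**Lemma 1.** *For every $r\ge1$ there is a system $\mathrm{Sort}(a,u)$ of size $O(r\log 2r)$, in $a,u\in\mathbb R^r$ and auxiliary variables, with two properties.*

1. *For every $a$, it has a solution in which $u$ is the nondecreasing rearrangement of $a$.*
2. *In every solution, $u$ is nondecreasing and $f(u)\ge f(a)$ for every convex permutation-invariant function $f$.*

*Proof.* Take a sorting network with $O(r\log r)$ comparators [19]. For a comparator with inputs $b,b'$ and outputs $c,c'$, impose

$$c\le b,\qquad c\le b',\qquad c+c'=b+b'.$$

On the final outputs impose $u_1\le\dots\le u_r$. Running the network on $a$ gives Property 1. In any solution, $(b,b')$ is a convex combination of $(c,c')$ and $(c',c)$. Hence no comparator decreases $f$, which gives Property 2. □

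The networks of [19] have large constants. Batcher's networks [20] are easy to generate and may be used throughout, at the cost of one more logarithmic factor.

## 3. A block representation for samples

### 3.1. NZDD representation

An NZDD [1] is a directed acyclic graph $G=(V,E)$ with one root and one leaf, whose edges carry sets $\Phi(e)\subseteq H$. As in [2], parallel edges are allowed. The sets along any path are disjoint, and $|G|=\sum_e|\Phi(e)|$.

The NZDD *represents* $S$ if its root-to-leaf paths correspond one-to-one to the instances, and the sets on the path of $x_i$ have union $\{h_j\mid h_j(x_i)=1\}$. Positive and negative instances use edge-disjoint parts of $G$. Give each edge the length

$$\ell_e(\alpha)=\pm\sum_{h_j\in\Phi(e)}\alpha_j,$$

with the sign of its part. Then $\mu_i(\alpha)$ is the length of the $i$-th path.

Our constructions introduce a variable for each $\ell_e$, using $|E|$ equations with $|G|+|E|$ nonzero coefficients. After that they use only the graph, so they work for arbitrary linear edge lengths.

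We note why slack variables on edges, as in [2], do not suffice. Represent $\{0,1\}^n$, with all labels positive, by a chain of $n$ pairs of parallel edges, and let $\kappa=m/2$. Every edge lies on $\kappa$ paths, so a unit of slack on it costs one unit and gains at most one. The modified objective is therefore the hard margin. At $\alpha=(1/n,\dots,1/n)$ this is $0$, whereas $\rho_\kappa(\alpha)=1/2-O(n^{-1/2})$.

### 3.2. Blocks

An NZDD may be deep and unbalanced. We regroup its paths with a binary counter, in the manner of Bentley and Saxe [21]. Put $L=\lfloor\log_2m\rfloor+1$.

An *offset* is a linear form in $\alpha$ that is zero, an edge length, or the sum of two earlier offsets. Each offset costs one variable and one equation. A *block* of rank $j$ is a multiset of $2^j$ linear forms. The only block of rank $0$ is $\{0\}$. A block of rank $j+1$ is specified as

$$(a+B)\uplus(a'+B'),$$

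where $a,a'$ are offsets and $B,B'$ are blocks of rank $j$. We call $a+B$ a *shifted block*.

**Lemma 2.** *In time $O(|E|L)$ one can specify $O(|E|L)$ offsets and at most $|E|$ blocks of each rank $0,\dots,L-1$, so that the multiset $\{\mu_1,\dots,\mu_m\}$ is a disjoint union of shifted blocks of distinct ranks.*

*Proof.* For each node $v$, in reverse topological order, we find such a decomposition of the lengths of the paths from $v$ to the leaf. At the leaf it is $0+\{0\}$.

At any other node, start with the empty decomposition and process the outgoing edges one at a time. For $e=(v,v')$, take the decomposition at $v'$, add $\ell_e$ to each of its offsets, and join the result to the current decomposition. Then go upward through the ranks. If two or three shifted blocks of rank $j$ are present, replace two of them by a new block of rank $j+1$ with offset zero.

Each edge creates $O(L)$ offsets and at most one block of each rank. No node has more than $m$ paths to the leaf, so all ranks are less than $L$. □

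## 4. Formulating the soft margin exactly over an NZDD

We begin with the main upper bound.

**Theorem 1.** *Given an NZDD that represents $S$, one can construct a linear system of size*

$$O\big((\sqrt{|E|m}+|E|)\log m\big)$$

*whose projection onto the variables $(\alpha,\rho,t)$ is exactly $\{t\ge F(\alpha,\rho)\}$.*

Here and in Theorem 2, the number of nonzero coefficients is $O(|G|+\text{size})$. Apart from generating the sorting networks, the construction takes the same number of operations. In particular, it does not decompress the sample.

**Corollary 1.** *For every $\kappa$, the soft margin has an exact formulation of this size. The 2-norm SVM is equivalent to a convex quadratic program of this size.*

To obtain the corollary, maximize $\rho-t/\kappa$, or set $\rho=1$ and minimize $\frac12\|\alpha\|_2^2+ct$.

The idea of the proof is to cut the sample into sumsets $A+B=\{a+b\mid a\in A,\ b\in B\}$, taken with multiplicities. A sumset contains $|A||B|$ instances, but we show that its total slack costs only about $|A|+|B|$ constraints.

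### 4.1. The total slack of a sumset

For $a\in\mathbb R^r$ and $b\in\mathbb R^s$, let $\Pi(a,b)=\sum_{i,j}(a_i-b_j)_+$.

**Lemma 3.** *The set $\{(a,b,t)\mid t\ge\Pi(a,b)\}$ is the projection of a linear system of size $O((r+s)\log(r+s))$.*

*Proof.* For $u\in\mathbb R^d$ let

$$\Gamma(u)=\sum_{i<j}|u_i-u_j|,\qquad \bar\Gamma(u)=\sum_i(2i-d-1)u_i.$$

The function $\Gamma$ is convex and permutation-invariant, and it equals the linear function $\bar\Gamma$ on nondecreasing vectors. Write $\Gamma(a,b)$ for its value on the concatenation of $a$ and $b$. The classical identity $\sum_{i,j}|a_i-b_j|=\Gamma(a,b)-\Gamma(a)-\Gamma(b)$ gives

$$2\Pi(a,b)=\Gamma(a,b)-\Gamma(a)-\Gamma(b)+s\sum_ia_i-r\sum_jb_j.\tag{3}$$

The two concave terms become linear once $a$ and $b$ are sorted. We therefore impose $\mathrm{Sort}(a,\tilde a)$, $\mathrm{Sort}(b,\tilde b)$, $\mathrm{Sort}((\tilde a,\tilde b),u)$ and

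$$2t\ge\bar\Gamma(u)-\bar\Gamma(\tilde a)-\bar\Gamma(\tilde b)+s\sum_i\tilde a_i-r\sum_j\tilde b_j.$$

When all three systems sort exactly, the right side is $2\Pi(a,b)$. So every $t\ge\Pi(a,b)$ is feasible.

Conversely, in any solution $u,\tilde a,\tilde b$ are nondecreasing and $\Gamma(u)\ge\Gamma(\tilde a,\tilde b)$. By (3), $t\ge\Pi(\tilde a,\tilde b)$. Since $\Pi$ is convex and permutation-invariant in each argument, Lemma 1 gives $\Pi(\tilde a,\tilde b)\ge\Pi(a,\tilde b)\ge\Pi(a,b)$. □

### 4.2. Cutting the sample into sumsets

**Lemma 4.** *The multiset of margins can be written as $\biguplus_B(A_B+B)$ with*

$$\sum_B(|A_B|+|B|)=O(\sqrt{|E|m}+|E|).$$

*All elements of the multisets $A_B$ and $B$ can be defined with $O(\sqrt{|E|m}+|E|L)$ offsets.*

*Proof.* Choose $j\ge0$ with $2^j\le\max\{1,\sqrt{m/|E|}\}<2^{j+1}$. Start from Lemma 2, and repeatedly split every shifted block of rank greater than $j$ into its two defining halves. Each split creates two offsets.

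We end with at most $m/2^j$ shifted blocks of rank $j$, and at most one of each smaller rank. For each block $B$ that occurs, let $A_B$ be the multiset of offsets with which it occurs. There are at most $|E|$ blocks of rank $j$, so

$$\sum_B|A_B|\le m/2^j+j,\qquad\sum_B|B|\le(|E|+1)2^j.$$

Both sums are $O(\sqrt{|E|m}+|E|)$. Finally, list the elements of each $B$ once, by splitting it down to rank $0$. This takes fewer than $|B|$ splits. □

We now have $F(\alpha,\rho)=\sum_B\Pi\big((\rho-a)_{a\in A_B},B\big)$, and $|A_B|+|B|\le m+1$ for each $B$. Theorem 1 follows by applying Lemma 3 to each term and requiring $t$ to be at least the sum of the resulting variables.

## 5. Approximating the soft margin in nearly linear size

The next theorem replaces the sample by a few weighted virtual instances. Their margins are variables of a linear system.

**Theorem 2.** *Given an NZDD that represents $S$ and $\varepsilon\in(0,1]$, one can construct positive integers $p_1,\dots,p_s$ with sum $m$, where $s=O(L^2/\varepsilon)$, and a linear system of size*

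$$O\Big(\frac{|E|L^3}{\varepsilon}\log\frac L\varepsilon\Big)$$

*in $\alpha$, $z\in\mathbb R^s$ and auxiliary variables, such that $\tilde F(z,\rho)=\sum_jp_j(\rho-z_j)_+$ has the following properties.*

1. *In every solution, $F(\alpha,\rho)\le(1+\varepsilon)\tilde F(z,\rho)$ for all $\rho$.*
2. *Every $\alpha$ extends to a solution with $\tilde F(z,\rho)\le F(\alpha,\rho)$ for all $\rho$.*

**Corollary 2.** *For every $\kappa$ there is a formulation of this size with*

$$\rho_{\kappa/(1+\varepsilon)}(\alpha)\le\mathrm{val}(\alpha)\le\rho_\kappa(\alpha)\quad\text{for all }\alpha.$$

*In particular, it has precision $2\varepsilon$.*

*Proof.* Maximize $\rho-\frac{1+\varepsilon}{\kappa}\tilde F(z,\rho)$, using $s$ slack variables. The two bounds follow from Theorem 2 and (1). The precision follows from (2). □

### 5.1. Merging summaries

Let $w=\lceil2L/\varepsilon\rceil$. A *summary* $Z$ consists of lists $Z_0,\dots,Z_{L-1}$, each of at most $w+1$ variables. An entry of $Z_i$ has weight $2^i$. For any collection $Z$ of weighted entries, put

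$$\phi_\rho(Z)=\sum_{z\in Z}\mathrm{weight}(z)\,(\rho-z)_+ .$$

Algorithm 1 writes constraints that merge two summaries. As in relative error quantile summaries [10], it protects the extreme entries of each list. It averages the other entries in pairs, which is a linear operation. The lengths of the lists never depend on the values of the variables.

**Algorithm 1** Merging two summaries

> Input: summaries $Z,Z'$ of combined weight less than $2^L$. Output: a summary $Z''$.
>
> 1. Let $Y_0$ be the empty list.
> 2. For $i=0,\dots,L-1$:
>
>    (a) Apply Sort to the concatenation of $Z_i,Z'_i,Y_i$, with output $u_1,\dots,u_r$.
>
>    (b) If $r\le w+1$, let $Z''_i=(u_1,\dots,u_r)$ and let $Y_{i+1}$ be empty.
>
>    (c) Otherwise, let $Z''_i$ consist of the first $w$ or $w+1$ entries, so that an even number remain. Divide the remaining entries into consecutive pairs. Let $Y_{i+1}$ list their averages, each with weight $2^{i+1}$.

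**Lemma 5.** *Algorithm 1 preserves the total weight and produces a system of size $O(Lw\log w)$. Every solution satisfies*

$$\phi_\rho(Z)+\phi_\rho(Z')\le(1+1/w)\,\phi_\rho(Z'')\quad\text{for all }\rho.$$

*Any values of $Z,Z'$ extend to a solution with $\phi_\rho(Z'')\le\phi_\rho(Z)+\phi_\rho(Z')$ for all $\rho$.*

*Proof.* If $|Y_i|\le w+2$, then $r\le3w+4$ and $|Y_{i+1}|\le w+2$. This gives the size bound by induction. Each step preserves weight, so $Y_L$ is empty.

Fix a solution, a value $\rho$ and a level $i$. An averaged pair $a\le b$ satisfies

$$(\rho-a)_++(\rho-b)_+=2\Big(\rho-\frac{a+b}2\Big)_+$$

unless $a<\rho<b$. Since $u$ is nondecreasing, at most one pair is exceptional. For that pair the left side is $\rho-a$. The list $Z''_i$ then has at least $w$ entries, all at most $a$, so $2^i(\rho-a)\le\phi_\rho(Z''_i)/w$. Together with Lemma 1, this gives

$$\phi_\rho(Z_i)+\phi_\rho(Z'_i)+\phi_\rho(Y_i)\le2^i\sum_{j=1}^r(\rho-u_j)_+\le(1+1/w)\,\phi_\rho(Z''_i)+\phi_\rho(Y_{i+1}).$$

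When we sum over $i$, the terms in $Y$ cancel, and the first inequality follows.

For the last claim, sort exactly. Sorting preserves $\phi_\rho$, and averaging does not increase it. □

### 5.2. Summarizing the sample

*Proof of Theorem 2.* Give each block of Lemma 2 one summary. For $\{0\}$ it is a single entry $0$ of weight one. For $(a+B)\uplus(a'+B')$, add $a$ and $a'$ to the entries of the summaries of $B$ and $B'$, respectively, and merge the results.

Regard the elements of a block as entries of weight one. By induction on $j$, every solution satisfies

$$\phi_\rho(B)\le(1+1/w)^j\phi_\rho(Z)\quad\text{for all }\rho$$

for each block $B$ of rank $j$ with summary $Z$. Because this holds for all $\rho$, it survives any shift. This is why one summary can serve every occurrence of its block.

Finally, merge the shifted summaries of the blocks that make up the sample, in increasing order of rank. After rank $j$ is absorbed, the exponent is at most $j+1\le L$. The final summary supplies the $z_j$ and $p_j$. Since $(1+1/w)^L\le e^{\varepsilon/2}\le1+\varepsilon$, Property 1 holds. Property 2 follows by using the last claim of Lemma 5 at every merge.

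There are at most $(|E|+1)L$ merges, each of size $O(Lw\log w)$. □

### 5.3. On other losses

A nonnegative, nonincreasing convex loss $\psi:\mathbb R\to\mathbb R$ is a nonnegative constant plus a nonnegative mixture of the functions $z\mapsto(\rho-z)_+$. Since $\sum_jp_j=m$, both properties of Theorem 2 hold with $\sum_i\psi(\mu_i)$ and $\sum_jp_j\psi(z_j)$ in place of $F$ and $\tilde F$.

Hence minimizing the virtual loss plus any nonnegative regularizer, under any constraints on $\alpha$, solves the original problem within a factor $1+\varepsilon$. This covers the 2-norm SVM and logistic regression.

The theorem also applies to chance constraints. Let $X_1,\dots,X_n$ be independent, each uniform on a list of $d$ numbers. Then $\sum_j\alpha_jX_j$ is the length of a random path in a chain with $nd$ edges, and $\rho_\kappa$ is its lower conditional value-at-risk at level $\kappa/m$. Corollary 2 gives a safe linear approximation of the corresponding constraint [22]. Its size is polynomial in $n$, $d$ and $1/\varepsilon$, even at exponentially small risk levels.

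## 6. Lower bounds on the size of formulations

We now show that Theorem 1 is essentially optimal, and that the factor $1/\varepsilon$ in Theorem 2 cannot be made subpolynomial.

**Theorem 3.** *Let $\eta>0$.*

1. *For every $c\in(0,1)$ there are arbitrarily large samples, represented by NZDDs with $|E|=|G|=\Theta(m^c)$, and integers $\kappa$, such that every exact formulation of $\rho_\kappa$ has $\Omega(m^{-\eta}\sqrt{|E|m})$ inequalities.*
2. *For every sufficiently small $\varepsilon$ there are a sample, represented by an NZDD with $|E|=|G|\le\varepsilon^{-\eta}$, and an integer $\kappa$, such that every formulation of $\rho_\kappa$ with precision $\varepsilon$ has at least $\varepsilon^{-1/3+\eta}$ inequalities.*

The idea is to choose a hyperplane that passes through exactly those instances that are words of a linear code. Near this hyperplane, the soft margin minimizes a linear function over the code. We show that this needs almost as many inequalities as the code has words.

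Fix $k\ge3$ and put

$$N=2k,\qquad\gamma=1-\cos(\pi/N),\qquad J=\lceil4N/\gamma\rceil,$$

$$\Xi=\{\zeta\in\mathbb Z^N:\ \|\zeta\|_\infty<J,\ |\mathrm{supp}\,\zeta|\le k-1\}.$$

Throughout, $q>J$ is a sufficiently large prime, and implicit constants depend only on $k$. For $T\subseteq[N]$, we write $u_T$ for the restriction of a vector $u$ to $T$.

### 6.1. A generic code

**Lemma 6.** *There is a $k$-dimensional subspace $C\subseteq\mathbb F_q^N$ with the following properties.*

C1. *Both $C$ and $C^\perp$ project bijectively onto every set of $k$ coordinates.*

C2. *Let $\zeta\in\Xi$ and $D\subseteq[N]$ satisfy $|D|\le k-1$ and $|D\cup\mathrm{supp}\,\zeta|>k$. If $u,u'\in C$ satisfy $u_D=0$ and $u'_j=\zeta_ju_j$ for all $j\notin D$, then $u=0$.*

*Proof.* Consider a $k\times N$ generator matrix with indeterminate entries. For each pair $(\zeta,D)$, the conditions in C2 are $2k$ linear equations in the $2k$ coefficients of $u$ and $u'$. Their determinant is an integer polynomial in the entries of the matrix. We show that it is nonzero by giving an example over $\mathbb Q$.

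Let $T=D\cup\mathrm{supp}\,\zeta$. Since $k<|T|\le|D|+k-1$, both $T\setminus D$ and $[N]\setminus T$ have at least $k-|D|$ elements. Form $k-|D|$ disjoint pairs with one element from each of these sets. Pair the remaining $|D|$ elements outside $D$ with the elements of $D$.

Take the indicator vectors of these $k$ pairs as generators. On each pair, $u$ has a constant value $a$ and $u'$ a constant value $a'$. A pair that meets $D$ forces $a=0$, and then $a'=0$. Any other pair forces $a'=0$ and $a'=\zeta_ja$ with $\zeta_j\ne0$. So the system has only the zero solution.

Now choose an integer matrix at which none of these finitely many determinants, and none of the $k\times k$ minors, vanishes. They remain nonzero modulo every large prime. This gives C2, and C1 for $C$. A vector of $C^\perp$ that vanishes on $k$ coordinates is orthogonal to the full projection of $C$ onto the other $k$, and hence is zero. This gives C1 for $C^\perp$. □

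For $u\in C$ and $v\in C^\perp$, define angles modulo $2\pi$ and a matrix $M$ by

$$\theta_j(u,v)=\frac{2\pi u_jv_j}{q}+\frac\pi N,\qquad M(u,v)=\sum_{j=1}^N(1-\cos\theta_j)-\frac\gamma2 .$$

The angles sum to $\pi$ modulo $2\pi$, so one of them is at distance at least $\pi/N$ from $2\pi\mathbb Z$. Therefore

$$\gamma/2\le M(u,v)\le2N.\tag{4}$$

### 6.2. The nonnegative rank of $M$

The nonnegative rank $\mathrm{rank}_+M$ is the least number of nonnegative rank-one matrices with sum $M$. We bound it using the real test function

$$\Lambda(\theta)=\sum_{\zeta\in\Xi}c_\zeta\, e^{\mathrm i\langle\zeta,\theta\rangle},\qquad c_\zeta=\prod_{j}\Big(1-\frac{|\zeta_j|}J\Big).$$

Note that $|\Lambda|\le|\Xi|=O(1)$. If $|D|\le k-1$, the terms supported in $D$ sum to a product of Fejér kernels:

$$\sum_{\zeta\in\Xi,\ \mathrm{supp}\,\zeta\subseteq D}c_\zeta\, e^{\mathrm i\langle\zeta,\theta\rangle}=\prod_{j\in D}\frac1J\Big|\sum_{l=0}^{J-1}e^{\mathrm il\theta_j}\Big|^2\ge0.\tag{5}$$

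The next lemma says that $\Lambda$ has almost nonnegative mean under every product distribution that is not too concentrated.

**Lemma 7.** *Let $\nu=1/(8k)$. Let $P$ and $P'$ be distributions on $C$ and $C^\perp$ with $\max P\cdot\max P'\le q^{-k-1}$. For independent $u\sim P$ and $v\sim P'$,*

$$\mathbb E\,\Lambda(\theta(u,v))\ge-O(q^{-\nu}).$$

*Proof.* We first split each side into boundedly many parts on which all marginal probabilities are nearly constant, a standard device (cf. [23]).

Discard all $u$ with $P(u)<q^{-k-1}$, and likewise for $v$. On each side this removes probability at most $1/q$, so the expectation changes by $O(1/q)$. Let $P_T$ be the marginal of the original distribution $P$ on $T$. The *type* of a remaining $u$ is the function $\tau$ that assigns to each $T\subseteq[N]$ the integer multiple of $\nu$ with

$$q^{-\tau(T)-\nu}<P_T(u_T)\le q^{-\tau(T)}.$$

Its values lie in $[0,k+1]$, so there are $O(1)$ types. Define the type of $v$ in the same way. Fix types $\tau,\tau'$ that occur, and let $I$ be the indicator that $u$ and $v$ have these types. It suffices to prove $\mathbb E[I\Lambda]\ge-O(q^{-\nu})$.

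Write $\bar r(T)=\min\{|T|,k\}$, and choose $D\subseteq[N]$ to maximize

$$\varphi(T)=(1+4\nu)\bar r(T)-\tau(T)-\tau'(T).$$

We have $\varphi(\emptyset)=0$. If $|T|\ge k$, then $u_T$ and $v_T$ determine $u$ and $v$, so the hypothesis gives $\tau(T)+\tau'(T)>k+1-2\nu$. In that case $\varphi(T)<4\nu k+2\nu-1<0$. Hence $|D|\le k-1$.

By (5), the frequencies supported in $D$ make a nonnegative total contribution to $\mathbb E[I\Lambda]$. It remains to show that every other $\zeta\in\Xi$ satisfies

$$\big|\mathbb E[I\,e^{\mathrm i\langle\zeta,\theta\rangle}]\big|\le q^{-\nu}.\tag{6}$$

Let $T=D\cup\mathrm{supp}\,\zeta$ and $r=\bar r(T)-|D|\ge1$. From $\varphi(T)\le\varphi(D)$ we get

$$\Delta:=\tau(T)-\tau(D)+\tau'(T)-\tau'(D)\ge r+4\nu.\tag{7}$$

Fix $u_D=a$ and $v_D=b$. By C1, each of $u_T$ and $v_T$ has $q^r$ possible values. We claim that the $q^r\times q^r$ matrix of the numbers $e^{\mathrm i\langle\zeta,\theta\rangle}$, indexed by these values, has orthogonal rows.

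- If $|T|\le k$, the coordinates in $T\setminus D$ vary freely on both sides, and $\zeta_j\not\equiv0\pmod q$ on them. The claim is the orthogonality of characters.
- If $|T|>k$, the rows correspond to codewords. Let $\hat u\ne0$ be the difference of two of them, so that $\hat u_D=0$. The inner product of the two rows is a character sum over a coset of $\{v\in C^\perp:v_D=0\}$. It vanishes unless $(\zeta_j\hat u_j)_j$ lies in the orthogonal complement of this space, which is $C+\mathbb F_q^D$. That is excluded by C2.

The matrix therefore has spectral norm $q^{r/2}$.

Let $f_a$ be the vector whose entry at a value of $u_T$ extending $a$ is the probability that $u$ takes this value on $T$ and has type $\tau$. Its entries are at most $q^{-\tau(T)}$, and they sum to at most $P_D(a)$. If $f_a\ne0$, then $P_D(a)>q^{-\tau(D)-\nu}$. Consequently,

$$\|f_a\|_2^2\le q^{\tau(D)-\tau(T)+\nu}P_D(a)^2 .$$

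The analogous bound holds for the vector $f'_b$ on the other side. The left side of (6) is thus at most

$$\sum_{a,b}q^{r/2}\|f_a\|_2\|f'_b\|_2\le q^{(r-\Delta+2\nu)/2}\sum_{a,b}P_D(a)P'_D(b)\le q^{-\nu},$$

where the last step uses (7). □

**Lemma 8.** $\mathrm{rank}_+M=\Omega(q^{k-1})$.

*Proof.* In this proof, expectations are uniform over $C\times C^\perp$. As a trigonometric polynomial in $\theta$, the product $M\Lambda$ has constant term

$$N-\frac\gamma2-N\Big(1-\frac1J\Big)\le-\frac\gamma4 .$$

Each of its $O(1)$ other frequencies has entries of absolute value at most $J$, and a support $T$ with $1\le|T|\le k$. By C1, $u_T$ and $v_T$ are independent and uniform on $\mathbb F_q^T$. The corresponding character therefore has mean of modulus $q^{-|T|}$. Hence $\mathbb E[M\Lambda]\le-\gamma/8$ for large $q$.

Suppose that $M(u,v)=\sum_{s=1}^Ra_s(u)b_s(v)$ with $a_s,b_s\ge0$, and put $w_s=\mathbb E[a_sb_s]$. By (4), $\sum_sw_s\le2N$ and $\max a_s\cdot\max b_s\le2N$.

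If $w_s\ge2Nq^{1-k}$, the distributions $P\propto a_s$ and $P'\propto b_s$ satisfy

$$\max P\cdot\max P'\le\frac{2N}{q^{2k}w_s}\le q^{-k-1}.$$

Lemma 7 then gives $\mathbb E[a_sb_s\Lambda]\ge-O(q^{-\nu})w_s$. For every other $s$, we have $|\mathbb E[a_sb_s\Lambda]|\le|\Xi|w_s=O(q^{1-k})$. Summing over $s$,

$$-\gamma/8\ge-O(q^{-\nu})-O(Rq^{1-k}).$$

This forces $R=\Omega(q^{k-1})$. □

### 6.3. Embedding $M$ in the soft margin problem

*Proof of Theorem 3.* Join the root to the leaf by $t$ internally disjoint chains, each with $3k$ stages. Each of the first $N$ stages has $q$ parallel edges, indexed by $\mathbb F_q$. Each of the last $k$ stages has $N$ parallel edges, indexed by $0,\dots,N-1$. Every edge carries one hypothesis of its own. Then

$$n=|E|=|G|=\Theta(tq),\qquad m=tN^kq^{2k}.$$

We label all instances positive. This is immaterial, since changing the label of a chain only negates its coordinates of $\alpha$.

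A path in a chain is a pair $(u,b)\in\mathbb F_q^N\times\{0,\dots,N-1\}^k$. Let $g_1,\dots,g_k$ be a basis of $C^\perp$, and let $[a]_q\in\{0,\dots,q-1\}$ represent $a\in\mathbb F_q$. The integer

$$\sigma(u,b)=\sum_{l=1}^k(Nq)^{l-1}\Big(\sum_{j=1}^N[g_{lj}u_j]_q-qb_l\Big)$$

is a sum of one term per stage. So it is the margin of $(u,b)$, in every chain, under a weight vector $\alpha^0$ with $\|\alpha^0\|_1=O(tq^{k+1})$.

Each expression in large parentheses has absolute value less than $Nq$. If $\sigma=0$, the first nonzero one would be divisible by $Nq$, so all of them vanish. It follows that each chain has exactly one path with $\sigma=0$ for each $u\in C$, and no others. Call these the *zero paths*. Let $\kappa$ be one more than the total number of paths with $\sigma<0$.

Consider perturbations $\beta$ in the box $\|\beta\|_\infty\le1/(8k)$. They change each margin by at most $3/8$. The $\kappa$ smallest margins under $\alpha^0+\beta$ therefore belong to the paths with $\sigma<0$ and to one zero path. Thus

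$$\kappa\rho_\kappa(\alpha^0+\beta)=A(\beta)+\min_{\text{zero paths }i}\mu_i(\beta)\tag{8}$$

for an affine function $A$.

Suppose that a formulation with $R$ inequalities has precision $\varepsilon\ge0$. Put

$$W=\|\alpha^0\|_1+n,\qquad\delta=\kappa W\varepsilon=O(t^2q^{3k+1}\varepsilon).$$

Substitute $\alpha=(\alpha^0+\beta)/W$, which lies in the unit ball. Add the $2n$ box constraints and the inequality

$$\kappa W\cdot(\text{objective})-A(\beta)\ge-\delta.$$

Call the resulting polyhedron $Q$. By (8) and the positive homogeneity of $\rho_\kappa$, it has two properties.

(a) For every zero path $i$, the inequality $\mu_i(\beta)+2\delta\ge0$ is valid on $Q$.

(b) Every $\beta$ in the box with $\mu_i(\beta)\ge0$ for all zero paths extends to a point of $Q$.

For each chain and each $v\in C^\perp$, define a vector $\beta$ as follows. In that chain, give the edge $a$ of stage $j\le N$ the weight

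$$\frac1{16k}\Big(1-\cos\Big(\frac{2\pi av_j}{q}+\frac\pi N\Big)-\frac\gamma N\Big),$$

and give all other edges weight zero. This vector lies in the box. Its margin is $(M(u,v)-\gamma/2)/(16k)$ on the zero path $u$ of the same chain, and $0$ on all other chains. By (4) and (b), it extends to a point of $Q$.

Let $\hat M$ be the matrix of the values $\mu_i(\beta)+2\delta$, with rows indexed by zero paths and columns by these vectors $\beta$. By (a) and Farkas' lemma, each function $\mu_i(\beta)+2\delta$ equals, on $Q$, a nonnegative constant plus a nonnegative combination of the slacks of the inequalities of $Q$. Evaluating at the chosen points gives, as in [11],

$$\mathrm{rank}_+\hat M\le R+2n+2.\tag{9}$$

For Part 1 we have $\delta=0$. Then $\hat M$ is block diagonal, with $t$ blocks proportional to $M-\gamma/2$. Nonnegative rank is additive over diagonal blocks, and adding a nonnegative constant to all entries raises it by at most one. Lemma 8 and (9) give

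$$R\ge t(\mathrm{rank}_+M-1)-2n-2=\Omega(tq^{k-1}),$$

since $k\ge3$. Take $k\ge\max\{3,\frac1{2c},\frac3{4\eta}\}$ and $t=\lceil q^{(2kc-1)/(1-c)}\rceil$. Then $|E|=\Theta(m^c)$, and $\sqrt{|E|m}=\Theta(tq^{k+1/2})$. Since $q^{3/2}\le m^{3/(4k)}\le m^\eta$, Part 1 follows.

For Part 2 take $t=1$. By Bertrand's postulate, for every small $\varepsilon$ there is a prime $q=\Theta(\varepsilon^{-1/(3k+1)})$ for which $32k\delta\le\gamma/2$. Then $M$ equals $16k\hat M$ plus a nonnegative constant. Lemma 8 and (9) give

$$R=\Omega(q^{k-1})=\Omega\big(\varepsilon^{-(k-1)/(3k+1)}\big),\qquad\text{while}\qquad|E|=O\big(\varepsilon^{-1/(3k+1)}\big).$$

Choosing $k$ with $4/(9k+3)<\eta$ completes the proof. □

## 7. Conclusions

Over an NZDD, the hard margin program compresses to size $|E|$. We showed that the exact soft margin program compresses to about $\sqrt{|E|m}$ and, in the worst case, no further. Nearly linear size is recovered when the capping parameter may move by a factor $1+\varepsilon$. Both constructions are ordinary systems of linear constraints, so they can be combined with quadratic objectives or integer variables.

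These are bounds on the size of programs, and we have not measured how solvers perform on them. The optimal exponent of $1/\varepsilon$, which lies between $1/3$ and $1$, remains open. Another question is whether small approximate formulations exist when the NZDD may represent an instance by many paths but the instance is to be counted once.
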